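# Péclet-Uniform Polylogarithmic Complexity of Multi-Shift MMN-HSS Methods for a Class of Convection-Diffusion Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-step modified Newton-HSS (MMN-HSS) methods reduce a nonlinear system to shifted solves with the Hermitian and skew-Hermitian parts of its Jacobian matrix. For convection-diffusion equations with $N$ grid points per direction, the classical estimate is $O(N)$ solves per digit. We show that a recursive combination of shifts needs only $O((\ln N)^c)$ solves per digit, uniformly in the Péclet number. This holds for centred differences on a cube with Dirichlet conditions, diffusion of bounded contrast, and a Lipschitz non-recirculating velocity that is tangential or uniformly transversal on each face. The exponent $c$ is not small, but depends only on the dimension and the coefficient bounds. On some of these problems, stationary HSS needs at least order $\sqrt N/\ln N$ sweeps for every parameter. The new bound carries over to nonlinear systems, semilocally under Hölder and Kantorovich-type conditions, and globally for monotone Lipschitz reaction terms.

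**AMS subject classifications:** 65F10, 65F50, 65H10, 65N22

**Key words:** MMN-HSS method, variable shifts, convection-diffusion equation, Péclet number, Hölder conditions, semilocal convergence.

## 1. Introduction

Discretising a convection-diffusion equation with a nonlinear source leads to a large sparse system

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb D\subset\mathbb C^n\to\mathbb C^n$ has a non-Hermitian positive definite Jacobian matrix. We write $F'(x)=H(x)+S(x)$ for the splitting into Hermitian and skew-Hermitian parts. Everything below also applies in $\mathbb R^n$.

For a linear system $Au=g$ with $A=H+S$, Bai *et al.* [3] introduced the following iteration.

**Algorithm 1.** HSS (Hermitian and skew-Hermitian splitting method)

1. Choose $u_0$ and $\alpha>0$.
2. For $l=0,1,\cdots$, solve

$$\begin{cases}(\alpha I+H)u_{l+\frac12}=(\alpha I-S)u_l+g,\\ (\alpha I+S)u_{l+1}=(\alpha I-H)u_{l+\frac12}+g.\end{cases}$$

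Bai & Guo [4] placed this iteration inside Newton's method. Wu & Chen [20] used each Jacobian matrix for two corrections, and Li & Guo [15] used it for $m$ corrections, which gives the MMN-HSS method. Semilocal convergence was studied in Refs. [1, 14], and Hölder conditions in Refs. [8, 16]. These theorems address whether the outer iteration converges. The cost, however, is governed by the total number of shifted solves.

On a grid with $N$ points per direction, the estimate of Ref. [3] gives $O(N)$ sweeps per digit, and the accelerated splitting of Chen & Wei [7] has the same order. Preconditioning by the diffusion term [5, 13, 19] can remove the dependence on $N$ for a fixed Péclet number $q$, but the resulting estimates are not uniform in $q$. The experiments of Li & Guo [16] have $q$ much larger than $N$. This raises the question of how many shifted solves are needed when $N$ and $q$ are both large.

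For commuting positive definite matrices, variable shifts give a logarithmic count [6, 17], and Widlund [18] treated a noncommutative elliptic case. Here one of the two matrices is skew-Hermitian, and boundary layers put the problem far from the commuting case. Indeed, $\|SA^{-1}\|\le1$ when $H$ and $S$ commute, whereas this norm is at least of order $\sqrt N$ in Example 5.2.

We show that a polylogarithmic count is nevertheless possible. An *HSS operation* means one solve with $\alpha I+H$, with $\alpha I+S$, or with its adjoint $\alpha I-S$, for some $\alpha>0$, or one product with $H$ or $S$. Arithmetic is exact, and our algorithms use a bounded number of vector updates per operation. Consider centred differences on a cube with Dirichlet conditions, diffusion of bounded contrast, and a Lipschitz non-recirculating velocity that is tangential or uniformly transversal on each face. We construct a matrix $P$ such that

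$$\|I-AP\|\le\tfrac12\quad\text{and}\quad Pg\ \text{costs at most}\ C(\ln N)^c\ \text{HSS operations}, \tag{1.2}$$

with $C$ and $c$ independent of $N$ and of $q\in[0,\infty)$. We know of no earlier bound for HSS-type methods on these problems that is uniform in $q$ and smaller than every power of $N$. The matrix $P$ combines the half-steps of Algorithm 1 recursively, rather than in consecutive sweeps. It enters the nonlinear method as follows.

**Algorithm 2.** Multi-shift MMN-HSS method

1. Choose $x_0$, an integer $m\ge1$ and a forcing term $\eta\in(0,1/4]$.
2. For $k=0,1,\cdots$, let $P_k$ be the matrix of Theorem 2.1 for $F'(x_k)$, and do:

   2.1. Put $x_k^{(0)}=x_k$.

   2.2. For $i=1,\cdots,m$, start from $s=0$, repeat
   $$s\leftarrow s-P_k\big(F(x_k^{(i-1)})+F'(x_k)s\big)$$
   $\lceil\log_2(1/\eta)\rceil$ times, and put $x_k^{(i)}=x_k^{(i-1)}+s$.

   2.3. Put $x_{k+1}=x_k^{(m)}$.

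Several tools in the proof are borrowed. The matrix $A^*H^{-1}A$ underlies the variational principles of Fannjiang & Papanicolaou [11]. It is also used by Cohen *et al.* [9], who compare nonsymmetric matrices relative to their symmetric parts, as we do. Their nearly linear time solver needs a sign pattern that centred differences lose at large mesh Péclet numbers. We also use subspace correction [21], polynomial stabilisation of a multilevel recursion [2], the commutator argument of Friedrichs [12], and a weight that increases along the flow [10].

In Section 2 we derive a polylogarithmic count from two matrix inequalities, and in Section 3 we prove those inequalities for convection-diffusion matrices. Nonlinear systems are treated in Section 4. Section 5 contains two examples, and Section 6 our conclusions.

## 2. Complexity Theorem Under the Approximation Conditions

We begin with the conditions and four lemmas, and then construct $P$. The norm $\|\cdot\|$ is Euclidean, $\operatorname{He}X=(X+X^*)/2$, and $\|x\|_X^2=(Xx,x)$ for Hermitian $X\ge0$. For numbers or Hermitian matrices, $X\lesssim X'$ means $X\le CX'$, and $X\asymp X'$ means that this holds in both directions. Unless stated otherwise, constants in this section depend only on the number $\Gamma$ below.

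For $\operatorname{He}X\ge0$ and $\nu>0$, the Yosida approximation of $X$ is

$$Y_\nu(X)=\nu X(\nu I+X)^{-1}=\nu I-\nu^2(\nu I+X)^{-1}. \tag{2.1}$$

If $X$ is invertible, then $Y_\nu(X)^{-1}=X^{-1}+\nu^{-1}I$. If $X\ge0$ is Hermitian, then

$$\|x\|^2_{Y_\nu(X)}=\min_z\big\{\|z\|_X^2+\nu\|x-z\|^2\big\}. \tag{2.2}$$

In that case $Y_\nu(X)$ increases with both $X$ and $\nu$, and $Y_\nu(tX)\le tY_\nu(X)$ for $t\ge1$. An eigenvalue $t$ of $X$ is mapped to a number between $\frac12\min\{t,\nu\}$ and $\min\{t,\nu\}$.

Given $A=H+S$ with $H\ge0$, and given $\sigma>0$, put

$$H_\sigma=H+\sigma I,\qquad A_\sigma=A+\sigma I,\qquad E_\lambda=H_\sigma+\lambda^{-1}S^*S .$$

**Assumption 1.** There are constants $\sigma,\beta>0$ and $\Gamma\ge1$ with the following properties.

(A1) (Bounded Condition) $A$ is invertible, $\sigma\|A^{-1}\|\le\Gamma$ and $\|H\|\le\beta$.

(A2) (Approximation Conditions) Whenever $\sigma\le\nu\le\lambda$,

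$$Y_\nu(E_\lambda)\le\Gamma\big(Y_\nu(H_\sigma)+\lambda^{-1}S^*S\big), \tag{2.3}$$

$$Y_\nu(E_\nu)\le\Gamma\big(H_\sigma+S^*(\nu I+H_\sigma)^{-1}S\big). \tag{2.4}$$

In the application, (2.3) says that a vector which varies slowly along the flow, and is close to a smooth vector, is close to a single vector with both properties. Inequality (2.4) says that for a smooth vector it is enough to control the variation along the flow in a weak norm.

**Lemma 2.1.** *Suppose $(H,S)$ satisfies* (A2). *Let $H'\ge0$ be Hermitian and $S'$ skew-Hermitian, with $t^{-1}H_\sigma\le H'_\sigma\le tH_\sigma$ and $\|S'-S\|\le\sigma$. Then $(H',S')$ satisfies* (A2) *with a constant depending only on $\Gamma$ and $t$.*

*Proof.* We have $\lambda^{-1}S'^*S'\le2\lambda^{-1}S^*S+2\sigma I$, so $E'_\lambda\lesssim E_\lambda$. Thus the new left-hand sides are bounded by multiples of the old ones. For the right-hand sides, use

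$$\lambda^{-1}S^*S\le2\lambda^{-1}S'^*S'+2\sigma I,\qquad S^*(\nu I+H_\sigma)^{-1}S\le2tS'^*(\nu I+H'_\sigma)^{-1}S'+2\sigma I,$$

together with $\sigma I\le2Y_\nu(H'_\sigma)\le2H'_\sigma$. □

**Lemma 2.2.** *Under* (A2), *for $\sigma\le\nu\le\lambda$ we have*

$$M(\nu,\lambda):=Y_\nu(H_\sigma)+Y_\nu(\lambda^{-1}S^*S)\asymp Y_\nu(E_\lambda).$$

*A product with $M(\nu,\lambda)$ costs three HSS operations.*

*Proof.* Monotonicity gives $M(\nu,\lambda)\le2Y_\nu(E_\lambda)$. Conversely, given $x$, let $u$ be the minimiser in (2.2) for $X=\lambda^{-1}S^*S$. By (2.3),

$$\begin{aligned}\|x\|^2_{Y_\nu(E_\lambda)}&\le2\|u\|^2_{Y_\nu(E_\lambda)}+2\nu\|x-u\|^2\\&\le2\Gamma\big(2\|x\|^2_{Y_\nu(H_\sigma)}+2\nu\|x-u\|^2+\lambda^{-1}\|Su\|^2\big)+2\nu\|x-u\|^2\\&\le6\Gamma\|x\|^2_{M(\nu,\lambda)}.\end{aligned}$$

The cost follows from (2.1) and

$$Y_\nu(\lambda^{-1}S^*S)=\nu I-\nu\alpha^2(\alpha I-S)^{-1}(\alpha I+S)^{-1},\qquad\alpha=\sqrt{\nu\lambda}.\qquad\square$$

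The next lemma separates $H$ from $S$ at every scale of the normal matrix

$$V=A_\sigma^*H_\sigma^{-1}A_\sigma=H_\sigma+S^*H_\sigma^{-1}S\ge\sigma I .$$

**Lemma 2.3.** *Under* (A2), *let $\nu\ge\sigma$, $G_\nu=Y_\nu(E_\nu)$ and $Z_\nu=Y_\nu(S)$. Then*

$$Y_\nu(V)\asymp G_\nu+Z_\nu^*G_\nu^{-1}Z_\nu. \tag{2.5}$$

*If also $\nu\ge\|H_\sigma\|$, then $\widehat A=\nu A_\sigma(\nu I+S)^{-1}$ satisfies*

$$\widehat A^*G_\nu^{-1}\widehat A\asymp Y_\nu(V). \tag{2.6}$$

*Proof.* We omit the subscripts of $G$ and $Z$. Suppose a matrix $X$ satisfies

$$\operatorname{He}X\gtrsim G,\qquad|((X-Z)x,y)|\lesssim\|x\|_G\|y\|_G\quad\text{for all }x,y. \tag{2.7}$$

The first inequality gives $\|x\|_G\lesssim\|Xx\|_{G^{-1}}$, and the second gives $\|Xx-Zx\|_{G^{-1}}\lesssim\|x\|_G$. By the triangle inequality,

$$X^*G^{-1}X\asymp G+Z^*G^{-1}Z. \tag{2.8}$$

Moreover $\operatorname{He}Z=Y_\nu(\nu^{-1}S^*S)\le G$, so (2.7) also implies $\operatorname{He}X\asymp G$.

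We verify (2.7) for $X=Y_\nu(A_\sigma)$. Put $u=\nu(\nu I+A_\sigma)^{-1}x$. Then $Xx=A_\sigma u=\nu(x-u)$, and hence

$$\operatorname{Re}(Xx,x)=\|u\|^2_{H_\sigma}+\nu\|x-u\|^2 .$$

Since $Su=\nu(x-u)-H_\sigma u$, we have $\|Su\|^2_{(\nu I+H_\sigma)^{-1}}\le2\operatorname{Re}(Xx,x)$. Thus (2.4) yields

$$\|x\|_G^2\le2\|u\|_G^2+2\nu\|x-u\|^2\le8\Gamma\operatorname{Re}(Xx,x).$$

For the second inequality, let $z$ and $w$ be the minimisers in (2.2) that define $\|x\|_G$ and $\|y\|_G$. Let $B$ be either $A_\sigma$ or $S$, and put

$$R=(\nu I+B)^{-1},\qquad g=\nu(x-z)-Bz,\qquad g'=\nu(y-w)-B^*w .$$

Then $\nu Rx=z+Rg$ and $\nu R^*y=w+R^*g'$. Substitution in (2.1) gives

$$(Y_\nu(B)x,y)=\nu(x-z,y-w)+(Bz,w)-(Rg,g'). \tag{2.9}$$

With $D=\nu I+\operatorname{He}B$, the identity $\|Rg\|_D^2=\operatorname{Re}(g,Rg)$ shows that $|(Rg,g')|\le\|g\|_{D^{-1}}\|g'\|_{D^{-1}}$. For both choices of $B$,

$$\|g\|_{D^{-1}}\le\nu^{1/2}\|x-z\|+\|z\|_{H_\sigma}+\nu^{-1/2}\|Sz\|\le\sqrt3\,\|x\|_G,$$

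and likewise for $g'$. Subtracting the two instances of (2.9), we obtain

$$|((X-Z)x,y)|\le|(H_\sigma z,w)|+6\|x\|_G\|y\|_G\le7\|x\|_G\|y\|_G .$$

This proves (2.7). Now $V^{-1}=\operatorname{He}(A_\sigma^{-1})$, so

$$Y_\nu(V)^{-1}=\operatorname{He}(A_\sigma^{-1}+\nu^{-1}I)=\operatorname{He}(X^{-1})=X^{-1}(\operatorname{He}X)(X^*)^{-1}.$$

Consequently $Y_\nu(V)=X^*(\operatorname{He}X)^{-1}X\asymp X^*G^{-1}X$, and (2.5) follows from (2.8).

Finally, let $\nu\ge\|H_\sigma\|$ and $v=\nu(\nu I+S)^{-1}x$. Then $\operatorname{Re}(Zx,x)=\nu\|x-v\|^2$ and $Y_\nu(H_\sigma)\asymp H_\sigma$, so Lemma 2.2 gives

$$\|x\|_G^2\asymp\|x\|_{H_\sigma}^2+\nu\|x-v\|^2 .$$

We have $(\widehat A-Z)x=H_\sigma v$ and $\|x-v\|^2_{H_\sigma}\le\nu\|x-v\|^2$. Hence $|((\widehat A-Z)x,y)|\lesssim\|x\|_G\|y\|_G$, and

$$\operatorname{Re}(\widehat Ax,x)=\nu\|x-v\|^2+\|x\|^2_{H_\sigma}-\operatorname{Re}(H_\sigma(x-v),x)\ge\tfrac12\big(\nu\|x-v\|^2+\|x\|^2_{H_\sigma}\big).$$

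Thus $\widehat A$ also satisfies (2.7), and (2.6) follows. □

Both lemmas describe Yosida approximations only up to a constant factor. Losing this factor at each of $J$ consecutive scales would give a bound exponential in $J$. We therefore bisect the range of scales, so that the loss occurs only $O(\ln J)$ times.

Put $\nu_j=2^j\sigma$. Given Hermitian matrices $M_0,\cdots,M_J$ and a number $\theta\ge1$, put $T_{ik}=M_k+\nu_iI$ and $l=\lceil42\theta^2\ln(2\theta)\rceil$. The matrices below are applied to vectors recursively and are never formed.

**Algorithm 3.** Bisection of the shifts (definition of $B_{ik}$ and $Q_{ik}$ for $0\le i<k\le J$)

1. If $k=i+1$, put $\widetilde B=\nu_i^{-1}I$ and $\widetilde Q=I$.
2. Otherwise, with $j=\lfloor(i+k)/2\rfloor$, put
$$\widetilde B=B_{jk}+Q_{jk}B_{ij}Q_{jk}^*,\qquad\widetilde Q=Q_{jk}Q_{ij}.$$
3. With $R=I-(3\theta)^{-1}\widetilde BT_{ik}$, put
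$$B_{ik}=\frac1{3\theta}\sum_{t=0}^{l-1}R^t\widetilde B,\qquad Q_{ik}=\widetilde Q+B_{ik}(\nu_iI-T_{ik}\widetilde Q).$$

**Lemma 2.4.** *Let $X\ge\sigma I$ be Hermitian, and suppose*

$$\Lambda^{-1}Y_{\nu_j}(X)\le M_j\le\Lambda Y_{\nu_j}(X),\qquad0\le j\le J .$$

*Take $\theta=\Lambda^2$ and $B=B_{0J}$, or $B=\sigma^{-1}I$ if $J=0$. Then $B$ is Hermitian and*

$$(6\Lambda)^{-1}Y_{\nu_J}(X)^{-1}\le B\le\Lambda Y_{\nu_J}(X)^{-1}.$$

*A product with $B$ requires at most $C(J+1)^c$ products with the $M_j$, where $C$ and $c$ depend only on $\Lambda$.*

*Proof.* The case $J=0$ is immediate. For $j<k$, monotonicity gives

$$M_j\le\theta M_k,\qquad Y_{\nu_j}(M_k)\le\theta M_j. \tag{2.10}$$

Define $\Phi_{ik}(x,z)=\|z\|^2_{M_k}+\nu_i\|x-z\|^2$ and $\phi_{ik}(x)=\min_z\Phi_{ik}(x,z)$. We prove by induction on $k-i$ that $B_{ik}$ is Hermitian and

$$\tfrac12T_{ik}^{-1}\le B_{ik}\le T_{ik}^{-1},\qquad\Phi_{ik}(x,Q_{ik}x)\le2\phi_{ik}(x). \tag{2.11}$$

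We first establish the weaker bounds

$$(14\theta)^{-1}T_{ik}^{-1}\le\widetilde B\le3\theta T_{ik}^{-1},\qquad\Phi_{ik}(x,\widetilde Qx)\le4\theta^2\phi_{ik}(x). \tag{2.12}$$

For $k=i+1$ they follow from $0\le M_k\le2\theta\nu_iI$. Otherwise write $U=Q_{jk}$. The induction hypothesis and (2.10) give

$$\Phi_{jk}(w,Uw)\le2\min\big\{\|w\|^2_{M_k},\ \theta\|w\|^2_{M_j}\big\}. \tag{2.13}$$

Since $2\nu_i\le\nu_j$, for all $x$ and $w$ we obtain

$$\Phi_{ik}(x,Uw)\le\Phi_{jk}(w,Uw)+2\nu_i\|x-w\|^2\le2\theta\Phi_{ij}(x,w). \tag{2.14}$$

Taking $w=Q_{ij}x$ and using $\phi_{ij}\le\theta\phi_{ik}$ proves the second part of (2.12).

For the first part, put $B'=T_{jk}^{-1}+UT_{ij}^{-1}U^*$, so that $B'/2\le\widetilde B\le B'$. We have

$$\|x\|^2_{(B')^{-1}}=\min_{x=v+Uw}\big\{\|v\|^2_{T_{jk}}+\|w\|^2_{T_{ij}}\big\},$$

the minimum being attained at $v=T_{jk}^{-1}y$ and $w=T_{ij}^{-1}U^*y$, where $y=(B')^{-1}x$. Inequality (2.14) with $x=0$ gives $\|Uw\|^2_{T_{ik}}\le2\theta\|w\|^2_{T_{ij}}$. Since $T_{ik}\le T_{jk}$, the Cauchy-Schwarz inequality yields $T_{ik}\le3\theta(B')^{-1}$. Conversely, choose $w=x$ and $v=x-Ux$. By (2.10) and (2.13),

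$$\|w\|^2_{T_{ij}}\le\theta\|x\|^2_{T_{ik}},\qquad\|v\|^2_{T_{jk}}\le2\|x\|^2_{M_k}+2\Phi_{jk}(x,Ux)\le6\|x\|^2_{M_k}.$$

Thus $(B')^{-1}\le7\theta T_{ik}$, and (2.12) is proved.

It follows that $R$, which is self-adjoint in the $T_{ik}$ inner product, has its spectrum in $[0,1-1/(42\theta^2)]$. The spectrum of $R^l$ therefore lies in $[0,1/(2\theta)]$. Since $B_{ik}=(I-R^l)T_{ik}^{-1}$, this matrix is Hermitian and satisfies the first part of (2.11). With $z_*=\nu_iT_{ik}^{-1}x$, we have

$$\Phi_{ik}(x,z)=\phi_{ik}(x)+\|z-z_*\|^2_{T_{ik}},\qquad Q_{ik}x-z_*=R^l(\widetilde Qx-z_*).$$

The second part of (2.11) now follows from (2.12), which completes the induction. The bounds for $B$ follow from $\Lambda^{-1}Y_{\nu_J}(X)\le T_{0J}\le3\Lambda Y_{\nu_J}(X)$.

A product with $B_{ik}$, $Q_{ik}$ or $Q_{ik}^*$ needs at most $l+1$ products with $M_k$, and at most $4l+2$ products of the same three types on the two subintervals. For $k-i\le2^t$, the total is therefore at most $(5l+3)^{t+1}$. Taking $t=\lceil\log_2J\rceil$ gives the count, with $c=\log_2(5l+3)$. □

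**Theorem 2.1.** *Under Assumption* 1, *put $\kappa=3+\beta/\sigma$. There is a matrix $P$ with $\|I-AP\|\le1/2$ whose product with a vector costs at most $C(\ln\kappa)^c$ HSS operations. The constants $C$ and $c$ depend only on $\Gamma$. All shifts and scalar coefficients are determined by $\sigma$, $\beta$ and $\Gamma$.*

*Proof.* Let $J$ be the least integer with $\nu_J\ge\beta+\sigma$, so that $J\lesssim\ln\kappa$. We use Lemma 2.4 twice.

First, for each $j\le J$, apply it to $X=E_{\nu_j}$ and the matrices $M(\nu_i,\nu_j)$, $0\le i\le j$. By Lemma 2.2, this produces a Hermitian matrix $D_j\asymp G_{\nu_j}^{-1}$ that costs $O((\ln\kappa)^{c_1})$ HSS operations per product.

Second, by Lemma 2.2 and (2.5),

$$M_j:=M(\nu_j,\nu_j)+Z_{\nu_j}^*D_jZ_{\nu_j}\asymp Y_{\nu_j}(V).$$

Applying Lemma 2.4 to $X=V$ and these matrices gives $B\asymp Y_{\nu_J}(V)^{-1}$, at a cost of $O((\ln\kappa)^{c_1+c_2})$ operations per product.

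Now let $\widehat A=\nu_JA_\sigma(\nu_JI+S)^{-1}$. By (2.6), $B^{-1}\asymp\widehat A^*D_J\widehat A$. For a suitable constant $\omega>0$, each step

$$y\leftarrow y+\omega B\widehat A^*D_J(g-\widehat Ay)$$

therefore reduces $\|g-\widehat Ay\|_{D_J}$ by a fixed factor less than one. The spectrum of $G_{\nu_J}$ lies in $[\sigma/2,\nu_J]$, so $D_J$ has condition number $O(\kappa)$. Put $\mu=(1+\Gamma^{-2})^{-1/2}$. Starting from $y=0$, we perform $O(\ln\kappa)$ steps and set $P_\sigma g=\nu_J(\nu_JI+S)^{-1}y$. This defines a matrix with

$$\|I-A_\sigma P_\sigma\|\le(1-\mu)/2 .$$

It remains to remove the shift $\sigma$. Since $H\ge0$, condition (A1) gives

$$\|A_\sigma u\|^2\ge\|Au\|^2+\sigma^2\|u\|^2\ge(1+\Gamma^{-2})\sigma^2\|u\|^2. \tag{2.15}$$

Hence $\|\sigma A_\sigma^{-1}\|\le\mu$ and $\|AA_\sigma^{-1}\|\le1$. From

$$I-AP_\sigma=\sigma A_\sigma^{-1}+AA_\sigma^{-1}(I-A_\sigma P_\sigma)$$

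we obtain $\|I-AP_\sigma\|\le(1+\mu)/2$. A fixed number of steps $u\leftarrow u+P_\sigma(g-Au)$, starting from $u=0$, then defines $Pg$. □

## 3. Uniform Estimates for Convection-Diffusion Matrices

Let $N\ge3$, $h=1/(N+1)$ and $\Omega_h=\{1,\cdots,N\}^d$. Vectors are identified with functions on $\mathbb Z^d$ that vanish outside $\Omega_h$. Put $\nabla_iu(j)=u(j+e_i)-u(j)$. The Dirichlet Laplacian $L$ is defined by

$$(Lu,u)=\|\nabla u\|^2=\sum_{i=1}^d\|\nabla_iu\|^2,$$

and satisfies $h^2I\le L\le4dI$. For $q\ge0$ and a velocity $b:[0,1]^d\to\mathbb R^d$, define on $\Omega_h$

$$(Su)(j)=\sum_{i=1}^d\big(\rho_i(j)u(j+e_i)-\rho_i(j-e_i)u(j-e_i)\big),\qquad\rho_i(j)=\frac{qh}2\,b_i\big(hj+\tfrac h2e_i\big). \tag{3.1}$$

This skew-symmetric matrix is $h^2$ times the centred discretisation of $q\,(b\cdot\nabla u+\frac12(\operatorname{div}b)u)$. Throughout this section,

$$\sigma=\min\{(1+q)h^2,1\}.$$

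**Assumption 2.** $A=H+S$, where $S$ is given by (3.1), $H$ is Hermitian, and the following conditions hold for some $a\ge1$.

(B1) (Diffusion Condition) $a^{-1}L\le H\le a(L+\sigma I)$.

(B2) (Face Condition) Both $|b|$ and the Lipschitz constant of $b$ are at most $a$. On each closed face $f$ of the cube, with unit normal $n_f$,

$$b_f:=\max_f|b\cdot n_f|\le a\min_f|b\cdot n_f| .$$

(B3) (Exit Condition) There is a real function $\psi$ on the cube with $\|\psi\|_{C^2}\le a$ and $b\cdot\nabla\psi\ge1$, or else $H\ge a^{-1}\sigma I$.

Condition (B1) allows discontinuous diffusion coefficients and bounded nonnegative reaction coefficients. Condition (B2) includes tangential faces, where $b_f=0$. The first alternative in (B3) is what we mean by a non-recirculating flow. The second admits recirculation when there is enough reaction, as in an implicit time step no longer than the convective time scale. Constants in this section depend only on $d$ and $a$.

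We extend $b$ to $\mathbb R^d$ by composing it with the nearest-point projection onto the cube, and let $\bar S$ be the operator (3.1) on all of $\mathbb Z^d$. For a real weight $W$, a shift of the summation index gives

$$\operatorname{Re}(Su,Wu)=-\sum_{i=1}^d\sum_{j\in\Omega_h}\rho_i(j)\,\nabla_iW(j)\operatorname{Re}\big(u(j+e_i)\overline{u(j)}\big). \tag{3.2}$$

**Lemma 3.1.** *For an integer $r\ge1$, let $\Pi u(j)$ be the mean of $u$ over $\{j':|j'-j|_\infty\le r\}$. On $\ell^2(\mathbb Z^d)$, the operator $\Pi$ is a self-adjoint contraction commuting with each $\nabla_i$, and*

$$r\|\nabla\Pi u\|\lesssim\|u\|,\qquad\|u-\Pi u\|\lesssim r\|\nabla u\|,\qquad\|\bar S\Pi-\Pi\bar S\|\lesssim qh^2 .$$

*Proof.* The convolution kernel $k$ of $\Pi$ is even and nonnegative, has sum one, and satisfies $\sum_j|\nabla_ik(j)|\le1/r$. This gives the stated properties and the first inequality. The second follows by writing each translation as at most $dr$ unit translations.

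For the third, note that $\bar S=\sum_i(\rho_i\nabla_i-\nabla_i^*\rho_i)$. By taking adjoints, it suffices to bound $(\rho_i\Pi-\Pi\rho_i)\nabla_i$. Its $(j,j')$ entry is

$$\big(\rho_i(j)-\rho_i(j')\big)\nabla_ik(j-j')+\big(\rho_i(j')-\rho_i(j'-e_i)\big)k(j-j'+e_i).$$

Since $|\rho_i(j)-\rho_i(j')|\lesssim qh^2|j-j'|$, this entry is bounded by a multiple of

$$qh^2\big(r|\nabla_ik(j-j')|+k(j-j'+e_i)\big).$$

Young's convolution inequality completes the proof. □

**Lemma 3.2.** *Conditions* (B1) *and* (B2) *imply* (A2), *with $\Gamma$ depending only on $d$ and $a$.*

*Proof.* By Lemma 2.1 we may take $H=L$. If $\nu\ge1$, then $H_\sigma\lesssim\nu I$. Both right-hand sides in (A2) are then equivalent to $E_\lambda$ and $E_\nu$ respectively, and the claim follows. We thus assume $\nu<1$, which implies $qh^2\le\sigma$. Put

$$r=\lceil\nu^{-1/2}\rceil,\qquad\tau=(\nu\lambda)^{-1/2},$$

so that $r\asymp\nu^{-1/2}$ and $\sigma\tau\le\sigma/\nu\le1$.

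We prove both inequalities together. Set $\vartheta=0$ for (2.3), and set $\vartheta=1$ and $\lambda=\nu$ for (2.4). Fix $u$, and let $\nu\zeta^2$ be the value at $u$ of the quadratic form on the right-hand side, without the factor $\Gamma$. By (2.2), it suffices to find $z$ supported in $\Omega_h$ with

$$\|u-z\|+r\|\nabla z\|+(\sigma/\nu)^{1/2}\|z\|+\tau\|Sz\|\lesssim\zeta. \tag{3.3}$$

In both cases $\|u\|^2_{Y_\nu(H_\sigma)}\le\nu\zeta^2$. Hence $\sigma\|u\|^2\le2\nu\zeta^2$, and some $u_1$ supported in $\Omega_h$ satisfies $\|u-u_1\|+r\|\nabla u_1\|\lesssim\zeta$. Writing $u=u_1+(u-u_1)$ and using Lemma 3.1, we find

$$\|u-\Pi u\|+r\|\nabla\Pi u\|+\|\nabla u\|+(\sigma/\nu)^{1/2}\|u\|\lesssim\zeta. \tag{3.4}$$

The definition of $\zeta$ also gives, for every $v$ supported in $\Omega_h$,

$$\tau|(Su,v)|\lesssim\zeta\big(\|v\|+\vartheta r\|\nabla v\|\big),\qquad\vartheta r\|\nabla u\|\lesssim\zeta. \tag{3.5}$$

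*Step 1: $u$ is small near the boundary.* For the face $f=\{\xi_i=0\}$ put $t_f(j)=j_i$, and for $f=\{\xi_i=1\}$ put $t_f(j)=N+1-j_i$. Define

$$\ell_f=\max\{r,\,qhb_f\tau\},\qquad\Sigma=\bigcup_f\{j\in\mathbb Z^d:t_f(j)\le3\ell_f\},$$

and let $\|\cdot\|_\Sigma$ be the norm of the restriction to $\Sigma$. We claim that

$$\|u\|_\Sigma\lesssim\zeta. \tag{3.6}$$

By symmetry, it suffices to treat $f=\{\xi_1=0\}$. Write $\ell=\ell_f$. If $\ell=r$, then summing differences from $j_1=0$ bounds the norm of $u_1$ on $\{j_1\le3r\}$ by $3r\|\nabla u_1\|$, which proves the claim for this face.

Otherwise $\ell=qhb_f\tau>r$, and we use (3.2) with $W(j)=e^{-j_1/\ell}$. Only $i=1$ contributes, and $-\nabla_1W=(1-e^{-1/\ell})W$. By the Lipschitz continuity of $b$, for $j\in\Omega_h$,

$$\tau(1-e^{-1/\ell})\rho_1(j)=\omega(j)+O(\sigma\tau j_1/\ell),\qquad\omega(j)=\ell(1-e^{-1/\ell})\frac{b_1(0,hj_2,\cdots,hj_d)}{2b_f}.$$

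By (B2), $\omega$ has constant sign and $1/(4a)\le|\omega|\le1/2$. Also $(j_1/\ell)W(j)\le1$. Writing $u(j+e_1)=u(j)+\nabla_1u(j)$ in the term that contains $\omega$, we obtain

$$\|W^{1/2}u\|^2\lesssim\tau|(Su,Wu)|+\|W^{1/2}u\|\,\|\nabla u\|+\sigma\tau\|u\|^2 .$$

Moreover $\|Wu\|\le\|W^{1/2}u\|$, and $r\|\nabla(Wu)\|\lesssim r\|\nabla u\|+\|Wu\|$ because $r<\ell$. Inequalities (3.4) and (3.5) now give

$$\|W^{1/2}u\|^2\lesssim\zeta\|W^{1/2}u\|+\zeta^2 .$$

Hence $\|W^{1/2}u\|\lesssim\zeta$. Since $W\ge e^{-3}$ for $j_1\le3\ell$, this proves (3.6).

*Step 2: construction of $z$.* Put

$$\chi=\prod_f\chi_f,\qquad\chi_f=\min\{1,(t_f-r)_+/\ell_f\},\qquad w=\Pi u,\qquad z=\chi w .$$

Then $z$ is supported in $\Omega_h$ and $\|z\|\le\|u\|$. By (3.4) and (3.6), $\|w\|_\Sigma\lesssim\zeta$. The function $\chi$ equals one outside $\Sigma$, varies only along edges with both ends in $\Sigma$, and satisfies $|\nabla_i\chi|\le2/r$. Therefore

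$$\|u-z\|+r\|\nabla z\|\lesssim\|u-w\|+r\|\nabla w\|+\|w\|_\Sigma\lesssim\zeta .$$

It remains to bound $Sz$, which is the restriction to $\Omega_h$ of

$$\bar Sz=(\bar S\chi-\chi\bar S)w+\chi(\bar S\Pi-\Pi\bar S)u+\chi\Pi\bar Su. \tag{3.7}$$

The factor $\chi_f$ varies only in the direction $e_i$ normal to $f$, and only where $0\le t_f\le3\ell_f$. There $|\rho_i|\lesssim qhb_f+\sigma\ell_f$, so

$$|\rho_i\nabla_i\chi_f|\lesssim qhb_f/\ell_f+\sigma\le2/\tau .$$

The nonzero entries of $\bar S\chi-\chi\bar S$ are the numbers $\rho_i\nabla_i\chi$. Thus the first term of (3.7) has norm $O(\tau^{-1}\|w\|_\Sigma)=O(\zeta/\tau)$. By Lemma 3.1 and (3.4), the second has norm $O(\sigma\|u\|)=O(\zeta/\tau)$.

For the third term, take $\|y\|=1$ and put $v=\Pi(\chi y)$. Since $\chi$ vanishes wherever some $t_f\le r$, the function $v$ is supported in $\Omega_h$. Also $\|v\|+r\|\nabla v\|\lesssim1$. By (3.5),

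$$|(\chi\Pi\bar Su,y)|=|(Su,v)|\lesssim\zeta/\tau .$$

This proves (3.3). □

**Lemma 3.3.** *Under Assumption* 2, *$\sigma\|A^{-1}\|\lesssim1$.*

*Proof.* Let $Au=g$ with $\|u\|=1$, and put $t=\|g\|/\sigma$. We must show that $t\gtrsim1$. We have

$$h^2\le\|\nabla u\|^2\lesssim\|u\|_H^2\le t\sigma .$$

This suffices if $q\le1$ or $H\ge a^{-1}\sigma I$. Otherwise $qh^2\ge\sigma/2$, and we use (3.2) with $W(j)=\psi(hj)$. Here

$$\sum_i\rho_i\nabla_iW\ge\tfrac12qh^2(1-Ch),\qquad|\rho_i\nabla_iW|\lesssim qh^2 .$$

Writing $u(j+e_i)=u(j)+\nabla_iu(j)$, we obtain

$$1\lesssim h+\|\nabla u\|+\sigma^{-1}|(Su,Wu)| .$$

By (B1), $\|Wu\|_H\lesssim\|\nabla u\|+\sqrt\sigma$. Since $Su=g-Hu$, it follows that $|(Su,Wu)|\lesssim\sigma(t+\sqrt t)$. As $\sigma\le1$, we conclude that $1\lesssim t+\sqrt t$. □

**Theorem 3.1.** *Under Assumption* 2, *the matrix $A$ satisfies Assumption* 1 *with $\beta=a(4d+1)$ and $\Gamma=\Gamma(d,a)$. Consequently* (1.2) *holds for all $N\ge3$ and all $q\ge0$. For $0<\varepsilon\le1/2$, a vector $u$ with $\|g-Au\|\le\varepsilon\|g\|$ is obtained in at most*

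$$C(\ln N)^c\ln(1/\varepsilon)$$

*HSS operations, where $C$ and $c$ depend only on $d$ and $a$.*

*Proof.* Assumption 1 follows from (B1) and Lemmas 3.2 and 3.3. Since $\sigma\ge h^2$, we have $\kappa\lesssim N^2$, and Theorem 2.1 gives (1.2). Starting from $u=0$, repeat $u\leftarrow u+P(g-Au)$ a total of $\lceil\log_2(1/\varepsilon)\rceil$ times. □

## 4. Convergence Theorems for Nonlinear Systems

We first use the Hölder condition centred at $x_0$, as formulated in Ref. [16]. The approximation conditions are needed at this one point only.

**Theorem 4.1.** *Suppose $F'(x_0)$ satisfies Assumption* 1, *and let*

$$\gamma\ge\max\{\|F'(x_0)^{-1}\|,\sigma^{-1}\},\qquad\delta\ge\|F(x_0)\| .$$

*Suppose that on the closed ball with centre $x_0$ and radius $3\gamma\delta$, the map $F$ is continuously differentiable, $H(x)\ge0$, and*

$$\|F'(x)-F'(x_0)\|\le K\|x-x_0\|^p$$

*with $p\in(0,1]$. If*

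$$11\gamma K(3\gamma\delta)^p\le1, \tag{4.1}$$

*then for every $m$, Algorithm* 2 *is well defined, converges to a solution of* (1.1), *and satisfies*

$$\|F(x_k^{(i)})\|\le2^{-(km+i)}\|F(x_0)\|. \tag{4.2}$$

*The residual is reduced by a factor $\varepsilon\le1/2$ within $C(\ln\kappa)^c\ln(1/\eta)\ln(1/\varepsilon)$ HSS operations, where $C$ and $c$ depend only on $\Gamma$. If $F'(x_0)$ satisfies Assumption* 2, *then $\ln\kappa$ may be replaced by $\ln N$, with constants depending only on $d$ and $a$.*

*Proof.* Throughout the ball, (4.1) gives

$$\|F'(x)-F'(x_0)\|\le\frac1{11\gamma}\le\frac\sigma{11}.$$

By the Banach lemma, $\|F'(x)^{-1}\|\le\frac{11}{10}\|F'(x_0)^{-1}\|$. By Lemma 2.1, every $F'(x)$ therefore satisfies Assumption 1 with the same $\sigma$, with $\beta+\sigma$ in place of $\beta$, and with a constant depending only on $\Gamma$. Thus Theorem 2.1 applies uniformly in the ball.

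Suppose all iterates up to $y=x_k^{(i-1)}$ lie in the ball and satisfy (4.2). The next correction satisfies $\|F(y)+F'(x_k)s\|\le\eta\|F(y)\|$, and hence

$$\|s\|\le\tfrac{11}{10}(1+\eta)\gamma\|F(y)\|\le\tfrac{11}8\gamma\|F(y)\| .$$

The lengths of all corrections so far sum to at most $\frac{11}4\gamma\delta$, so $y+s$ lies in the ball. Moreover,

$$\|F(y+s)\|\le\eta\|F(y)\|+\int_0^1\|F'(y+ts)-F'(x_k)\|\,\|s\|\,dt\le\Big(\frac14+\frac2{11\gamma}\cdot\frac{11\gamma}8\Big)\|F(y)\|=\frac12\|F(y)\| .$$

This proves (4.2) by induction. The corrections are summable, so the iterates converge to a zero of $F$. Finally, $\lceil\log_2(1/\varepsilon)\rceil$ corrections suffice, and each uses $\lceil\log_2(1/\eta)\rceil$ products with some $P_k$. The counts follow from Theorems 2.1 and 3.1. □

For a monotone Lipschitz reaction term, no restriction on the initial point is needed if the Jacobian matrix is replaced by a fixed shifted matrix.

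**Theorem 4.2.** *Let the real matrix $A$ satisfy Assumption* 2, *and let*

$$F(x)=Ax+h^2\big(\varphi_1(x_1),\cdots,\varphi_n(x_n)\big)^T-g,\qquad x\in\mathbb R^n,$$

*where each $\varphi_j$ is nondecreasing with Lipschitz constant at most $a\sigma/h^2$. There is $\eta=\eta(d,a)>0$ such that the iteration $x\leftarrow x+s$, where*

$$\|F(x)+(A+a\sigma I)s\|\le\eta\|F(x)\|, \tag{4.3}$$

*converges from every initial point to the unique zero of $F$. The residual can be reduced by a factor $\varepsilon\le1/2$ in $C(\ln N)^c\ln(1/\varepsilon)$ HSS operations, where $C$ and $c$ depend only on $d$ and $a$.*

*Proof.* We have $F(x+s)-F(x)=(A+D)s$ for a diagonal matrix $D$ with $0\le D\le a\sigma I$. Since $H>0$, this shows that $F$ is injective. As in (2.15),

$$a\sigma\|(A+a\sigma I)^{-1}\|\le\mu:=\big(1+(a\Gamma)^{-2}\big)^{-1/2}<1 .$$

Choose $\eta=(1-\mu)/4$. Then

$$\|F(x+s)\|\le\eta\|F(x)\|+\|(a\sigma I-D)s\|\le\big(\eta+\mu(1+\eta)\big)\|F(x)\|\le\tfrac12(1+\mu)\|F(x)\| .$$

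The corrections are summable, so the iterates converge to a zero. The matrix $A+a\sigma I$ satisfies Assumption 2 with $2a$ in place of $a$, and Theorem 3.1 supplies each step (4.3) at the required cost. □

## 5. Examples

We give two analytical examples, and report no numerical experiments.

**Example 5.1** (Two-dimensional nonlinear convection-diffusion equation [16]). Take $d=2$ and

$$F(x)=(L+S)x+h^2\big(|x_j|^{1/2}x_j\big)_{j=1}^n,$$

where $S$ discretises $q_1u_x+q_2u_y$ with constants $(q_1,q_2)\ne0$. Here the power $x^{3/2}$ of Ref. [16] is extended as an odd function. Put $q=(q_1^2+q_2^2)^{1/2}$, $b=(q_1,q_2)/q$ and $\psi(\xi)=b\cdot\xi$. If the entries of $x_0$ lie in $[-1,1]$, then

$$L\le H(x_0)\le L+\tfrac32h^2I,$$

so Assumption 2 holds with an absolute constant $a$. The Hölder condition holds with $p=1/2$ and $K=\frac32h^2$. Whenever (4.1) is satisfied, Algorithm 2 with $\eta=1/4$ thus needs at most $C(\ln N)^c\ln(1/\varepsilon)$ operations. The constants are independent of the size and the direction of the convection.

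**Example 5.2** (Comparison with a single shift). Take $H=L$, $b=e_1$ and $q=2/h$, which satisfy Assumption 2. We show that if $l$ sweeps of Algorithm 1 halve every initial residual, then for any $\alpha>0$,

$$l\gtrsim\sqrt N/\ln N. \tag{5.1}$$

Let $u(j)=j_1v(j_2,\cdots,j_d)$ on $\Omega_h$, where $v=\prod_{i\ge2}\sin(\pi hj_i)$. Direct calculation gives

$$Au=\big(2+4(d-1)j_1\sin^2(\pi h/2)\big)v,$$

while $Su=-(N-1)v$ on the outflow layer $j_1=N$. Hence $\|SA^{-1}\|\gtrsim\sqrt N$.

One sweep multiplies the residual by $(\alpha I+H)T(\alpha I+H)^{-1}$, where

$$T=(\alpha I+H)^{-1}(\alpha I-H)(\alpha I-S)(\alpha I+S)^{-1},\qquad\|T\|\le1 .$$

Since $\|(\alpha I+S)y\|\ge\|Sy\|$ and $\alpha I+H\ge\alpha I$, we have

$$\|(I-T)^{-1}\|=\frac1{2\alpha}\big\|(\alpha I+S)A^{-1}(\alpha I+H)\big\|\ge\frac12\|SA^{-1}\|\gtrsim\sqrt N .$$

On the other hand, $\alpha I+H$ has condition number $O(N^2)$. If $l$ sweeps halve every residual, then $\|T^{lk}\|\le1/2$ for some $k=O(\ln N)$. The Neumann series gives $\|(I-T)^{-1}\|\le2lk$, which proves (5.1).

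## 6. Conclusions

For the convection-diffusion matrices of Assumption 2, polylogarithmically many shifted Hermitian and skew-Hermitian solves per digit suffice at every Péclet number. No parameter choice in the stationary HSS iteration achieves this. The same count holds for the multi-shift MMN-HSS method under a centred Hölder condition and (4.1), and globally for the monotone Lipschitz reaction terms of Theorem 4.2.

These results count exact shifted solves, and do not bound the arithmetic cost of each solve. The exponent produced by the proof is large, so we make no claim about running times on practical grids. A small explicit exponent, general domains, velocities whose normal component changes sign on a face, and steady recirculating flows remain open.
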